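# Nearly Tight Bounds for Constrained Non-submodular Maximization under Signed Inverse Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang et al. [20] study non-monotone non-submodular maximization over a $p$-independence system. Their ratio depends on four parameters, including the inverse generalized curvature $\check\alpha\in[0,1)$. The usual definition of $\check\alpha$ forces the function to be monotone or submodular. We use a signed version, which covers both cases as well as functions that are neither. For non-negative functions in this class, we bound the best ratio of randomized algorithms with polynomially many value and independence queries. Put $\beta=1-\check\alpha$. Under a cardinality constraint the best ratio is $\Theta(\beta^{-4/3})$, although $O(1/\beta)$ is attainable if the function is monotone or the constraint is absent. For $p$-independence systems with integer $p$, we prove a lower bound of $\Omega(p/\beta+p^{2/3}\beta^{-4/3})$ and match it within a factor $O(\log(2+1/(p\beta)))$. For fixed $\beta$ and growing $p$, the best ratio is $(1+o(1))p/\beta$.

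**Keywords:** Non-submodular maximization · Independence systems · Inverse curvature · Oracle lower bounds

## 1 Introduction

Submodular maximization over a $p$-independence system includes cardinality, matroid and matching constraints. The greedy algorithm has ratio $p+1$ for monotone functions [10], and ratio $p+O(\sqrt p)$ is attainable for non-monotone ones [9]. So for submodular functions, giving up monotonicity costs only a lower order term. All ratios in this paper are written as numbers that are at least one.

Yang et al. [20] extended the algorithm of [9] beyond submodularity. The leading term of their ratio is $p/(\gamma^2\check\gamma c(1-\check\alpha))$. Here $\gamma$ and $\check\gamma$ are the submodularity and supermodularity ratios, $c$ is their zero order approximate submodularity coefficient, and $\check\alpha$ is the inverse generalized curvature. We ask how far this guarantee can be improved.

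The question needs one adjustment. As Sect. 3 explains, the definition of $\check\alpha$ in [20] excludes every function that is both non-monotone and non-submodular. We therefore relax diminishing returns by the factor $\beta=1-\check\alpha$ in the direction that suits the sign of the marginal, and call the resulting functions *$\beta$-diminishing*. This class contains the class of [20], and the two agree on monotone functions. We show that $\beta$ alone suffices for a constant ratio, and that the right dependence on $1/\beta$ is superlinear.

### 1.1 Our Contributions

Our results concern non-negative $\beta$-diminishing functions and randomized algorithms in the oracle model. The lower bounds are for fixed $\beta$ and fixed integer $p$.

- We give an algorithm with ratio $p/\beta+O(\sqrt p\,\beta^{-3/2})$ (Theorem 1). No ratio below $p/\beta$ is attainable with polynomially many queries, even for monotone functions (Theorem 4). Both statements also hold under the original definition of $\check\alpha$. Thus the factor $\gamma^2\check\gamma c$ can be deleted from the leading term of [20], and what remains is optimal in terms of $p$ and $\check\alpha$.
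- Our main result is a family of non-monotone instances that raises the lower bound to $\Omega(p/\beta+p^{2/3}\beta^{-4/3})$ (Theorem 5 and Corollary 1). For $p=1$ the constraint is a cardinality constraint.
- We show that the exponents $2/3$ and $4/3$ are correct. We obtain ratio $16\beta^{-4/3}$ under a cardinality constraint (Theorem 2). For every $p$-independence system we obtain ratio $O\big(p/\beta+p^{2/3}\beta^{-4/3}\log(2+\frac1{p\beta})\big)$ (Theorem 3).

### 1.2 The Organization

Section 2 reviews earlier work, and Sect. 3 fixes the model. Section 4 contains the three algorithms. The hard instances are in Sect. 5, which can be read directly after Sect. 3. Section 6 states what remains open.

## 2 Related Works

**Non-monotone Submodular Optimization.** Without constraints, Feige et al. [8] showed that ratios below 2 need exponentially many queries, and the double greedy algorithm of Buchbinder et al. [4] attains 2. Lee et al. [17] handled matroids by repeating local search on a shrinking ground set. Gupta et al. [13] and Feldman et al. [9] repeated the greedy algorithm for $p$-independence systems. Cui et al. [6] obtained ratio $(1+\sqrt p)^2$ by rejecting greedy choices at random. The leading term $p$ is necessary [1].

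**Non-submodular Maximization.** Das and Kempe [7] introduced the submodularity ratio, and Bogunovic et al. [2] the inverse generalized curvature. For monotone functions, $\beta$ is also called the generic submodularity ratio or the weak DR ratio. In that case the greedy algorithm has ratio $1+1/\beta$ over a matroid [11, 12], and Harshaw et al. [14] proved that $1/(1-e^{-\beta})$ is optimal under a cardinality constraint. This is the closest lower bound we know, and it has order $1/\beta$. Jadav et al. [16] study a continuous problem under the unsigned condition, which again forces monotonicity when $\beta<1$.

Our treatment of signs follows Santiago and Yoshida [18]. They require $\sum_{u\in B}f_A(u)\ge\min\{\gamma f_A(B),f_A(B)/\gamma\}$ for disjoint $A,B$, where $f_A(B)=f(A\cup B)-f(A)$. Under a cardinality constraint they obtain a ratio tending to $e^{1/\gamma}/\gamma$. Their result does not cover our class. For example, the values $1,2,0,2-\beta$ on $\emptyset,\{u\},\{v\},\{u,v\}$ define a $\beta$-diminishing function, and for $\beta<1$ it violates their condition for every $\gamma>0$.

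**Techniques.** Algorithm 1 is the sampled greedy algorithm of [6, 9] with a density threshold as in [1]. The use of an auxiliary solution to limit the harm done by random choices is related to [3], and tracking that harm along the execution appears in [18]. Algorithm 2 follows the pattern of [17]. Algorithm 3 combines a greedy scan of a random set [19] with pruning [5]. The lower bounds hide a random set as in [1, 8]. The new parts are the function in Sect. 5.2 and the combinations of these tools that match it.

## 3 Preliminaries

Let $V$ be a ground set of $n$ elements and let $f:2^V\to\mathbb R_+$. For $u\notin A$ write $f_A(u)=f(A+u)-f(A)$. Put $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. For weights $w$ on elements, $w(A)$ denotes $\sum_{u\in A}w(u)$.

**Definition 1 ([2, 20]).** *The function $f$ has inverse generalized curvature at most $\check\alpha\in[0,1)$ if $f_A(u)\ge(1-\check\alpha)f_B(u)$ whenever $A\subseteq B$ and $u\notin B$.*

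Taking $A=B$ gives $\check\alpha f_A(u)\ge0$. Hence $f$ is monotone if $\check\alpha>0$, and it is submodular if $\check\alpha=0$.

**Definition 2.** *Let $\beta\in(0,1]$. The function $f$ is $\beta$-diminishing, or has signed inverse curvature at most $1-\beta$, if $f_A(u)\ge\min\{\beta f_B(u),f_B(u)/\beta\}$ whenever $A\subseteq B$ and $u\notin B$.*

An equivalent form is
$$f_B(u)\le f_A(u)^+/\beta-\beta f_A(u)^-\qquad(A\subseteq B,\ u\notin B).\tag{1}$$
So as the set grows, the sign of a marginal cannot increase. A gain can grow, and a loss can shrink, by a factor of at most $1/\beta$.

Definition 1 implies Definition 2 with $\beta=1-\check\alpha$, and the converse holds for monotone $f$. Further examples are the non-negative functions $\phi\circ g$, where $g$ is any submodular function and $\phi$ has all its difference quotients in $[\beta,1]$.

**Definition 3.** *A non-empty family $\mathcal I\subseteq2^V$ closed under subsets is an independence system. A base of $X\subseteq V$ is a maximal subset of $X$ in $\mathcal I$. The system is a $p$-independence system, where $p\ge1$, if $|B_1|\le p|B_2|$ for any two bases of any set.*

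The problem is to maximize $f$ over $\mathcal I$. An algorithm knows $p$ and $\beta$, may query the value and the independence of any set, and must return a member of $\mathcal I$. We write $\mathrm{ALG}$ for the expected value of its output. It has ratio $\rho$ if the optimum is at most $\rho\cdot\mathrm{ALG}$ on every instance.

## 4 Algorithms

Throughout this section $f$ is non-negative and $\beta$-diminishing, $\mathcal I$ is a $p$-independence system, and $O$ is an optimal solution. Each algorithm runs in time polynomial in $n$ and $1/\beta$ and returns the best of several feasible candidates. Thus every candidate has expected value at most $\mathrm{ALG}$.

### 4.1 Greedy Algorithm with Random Rejections

**Algorithm 1.** SampleGreedy$(H,q,\tau)$, for $H\subseteq V$, $q\in(0,1]$ and $\tau:V\to\mathbb R_+$

1. Set $S\leftarrow\emptyset$ and $W\leftarrow\emptyset$.
2. While some $u\in H\setminus W$ has $S+u\in\mathcal I$ and $f_S(u)>\tau(u)$:
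   - choose such a $u$ with the largest $f_S(u)$;
   - record $S^u\leftarrow S$ and $\delta(u)\leftarrow f_S(u)$, and add $u$ to $W$;
   - with probability $q$, add $u$ to $S$.
3. Return $(S,W)$.

Let $G$ be the ordinary greedy solution, that is, the set $S$ returned by SampleGreedy$(V,1,0)$. Let $D\subseteq G$ be the output of double greedy on $G$, described in Lemma 4.

**Theorem 1.** *Put $K=1+(p+1)/\beta$ and $q=1/(1+\sqrt K)$, and let $S$ come from SampleGreedy$(V\setminus G,q,0)$. The best of $G$, $D$ and $S$ has ratio $1+(p+2+2\sqrt K)/\beta$.*

The proof uses four lemmas, which are also needed later. The first is the standard charging argument for greedy algorithms [10], stated for gains that need not decrease.

**Lemma 1.** *Let $B=\{b_1,\dots,b_r\}\in\mathcal I$, $B_i=\{b_1,\dots,b_i\}$, and $d_1,\dots,d_r\ge0$. Let $Y\in\mathcal I$ carry weights $x\ge0$. Suppose that each $u\in Y$ has $B+u\notin\mathcal I$, and that $x(u)\le d_i$ whenever $B_{i-1}+u\in\mathcal I$. Then $x(Y)\le p\sum_id_i$.*

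*Proof.* For $\theta\ge0$, let $i\ge0$ be largest with $d_1,\dots,d_i>\theta$, and put $Y_\theta=\{u\in Y:x(u)>\theta\}$. No element of $Y_\theta$ can be added to $B_i$, so $B_i$ is a base of $B_i\cup Y_\theta$. Since $Y_\theta$ is independent, $|Y_\theta|\le pi\le p|\{j:d_j>\theta\}|$. Integrate over $\theta$. ∎

Given a run of Algorithm 1 and $u\notin S$, let $m(u)$ be the minimum of $f_{S'}(u)^+$ over all values $S'$ that $S$ takes during the run. By (1),
$$f(X\cup Y)\le f(X)+m(Y)/\beta\qquad(X\supseteq S,\ Y\cap S=\emptyset).\tag{2}$$

**Lemma 2.** *Algorithm 1 has the following properties.*

*(a) $\tau(S)\le\delta(S)\le f(S)$, $\ \tau(W)\le\delta(W)$, and $\mathbf E\,\delta(W)\le\mathbf Ef(S)/q$.*

*(b) $f(X\cup W')\le f(X)+\delta(W')/\beta$ for every $X$ and every $W'$ with $S\subseteq W'\subseteq W$.*

*(c) $m(Y)\le pf(S)+\tau(Y)$ for every independent $Y\subseteq H\setminus W$.*

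*Proof.* (a) We have $\delta(S)=f(S)-f(\emptyset)$ and $\delta>\tau$ on $W$. Since $\delta(u)$ is determined before the coin for $u$ is tossed, $\mathbf E\,\delta(S)=q\,\mathbf E\,\delta(W)$.

(b) Add the elements of $W'\setminus X$ to $X$ in the order in which they entered $W$. Each $u$ is added to a superset of $S^u$, so (1) applies.

(c) Suppose that $u\in Y$ has $m(u)>\tau(u)$. Then $u$ always passed the threshold but was never chosen. So $S+u\notin\mathcal I$, and $m(u)\le\delta(v)$ for each $v\in S$ with $S^v+u\in\mathcal I$. By Lemma 1 these elements contribute at most $p\delta(S)$. The others contribute at most $\tau(Y)$. ∎

Define the *price* $\pi(u)$ to be $m(u)$ in the run that produces $G$, with $\pi=0$ on $G$. Lemma 2(c) and (1) give
$$\pi(O)\le pf(G),\qquad f_X(u)\le\pi(u)/\beta\quad(X\supseteq G,\ u\notin X).\tag{3}$$
In particular $f(O\cup G)\le(1+p/\beta)f(G)$, so $G$ has ratio $1+p/\beta$ when $f$ is monotone.

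The next lemma bounds the harm that $S$ does to a fixed set. The auxiliary set $Z$ appears only in the analysis, and we may choose it to make the last term small.

**Lemma 3.** *Let $q<1$ and fix $X\subseteq V$. Let $Z$ be a random set, independent of the run, with $\Pr[u\in Z]\le\zeta<1$ for every $u\in H$. Then*
$$f(X)\le\mathbf Ef(X\cup S)+\frac{q}{(1-q)(1-\zeta)\beta}\,\mathbf Ef(X\cup S\cup Z).$$

*Proof.* Put $\nu(u)=f_{X\cup S^u}(u)^-$ for $u\in W\setminus X$, and $\nu=0$ on $W\cap X$. Then $f(X)\le f(X\cup S)+\nu(S)$. Since $\nu(u)$ is determined before the coin for $u$,
$$\mathbf E\,\nu(S)=\frac q{1-q}\,\mathbf E\,\nu(W\setminus S).$$
Let $J=\{u\in W\setminus(S\cup Z):\nu(u)>0\}$. Independence gives $\mathbf E\,\nu(J)\ge(1-\zeta)\mathbf E\,\nu(W\setminus S)$.

Now add the elements of $J$ to $X\cup S\cup Z$ one at a time. By (1), each $u$ has marginal at most $-\beta\nu(u)$. The final value is non-negative, so $\beta\nu(J)\le f(X\cup S\cup Z)$. Combining these relations proves the lemma. ∎

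**Lemma 4.** *The double greedy algorithm of [4] returns $D\subseteq G$ with $f(P_0)\le(1+1/\beta)\mathbf Ef(D)$ for every $P_0\subseteq G$.*

*Proof.* The algorithm starts with $X=\emptyset$ and $Y=G$. For each $u\in G$ in turn it computes $a=f_X(u)$ and $b=-f_{Y-u}(u)$. If $a\le0$, it deletes $u$ from $Y$. If $a>0\ge b$, it adds $u$ to $X$. Otherwise it adds $u$ with probability $a/(a+b)$ and deletes it with the remaining probability. At the end $X=Y=D$.

Track the set $P=(P_0\cup X)\cap Y$, which satisfies $X\subseteq P-u\subseteq Y-u$ when $u$ is processed. In the first two cases, the monotonicity of signs shows that neither $f(P)$ nor $f(X)+f(Y)$ decreases.

In the third case $-b/\beta\le f_{P-u}(u)\le a/\beta$. So $f(P)$ decreases by at most $ab/(\beta(a+b))$ in expectation, while $f(X)+f(Y)$ increases in expectation by $(a^2+b^2)/(a+b)\ge2ab/(a+b)$. Summing over all steps gives $f(P_0)-\mathbf Ef(D)\le\mathbf Ef(D)/\beta$. ∎

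This proof works for any set in place of $G$. In particular, the unconstrained problem has ratio $1+1/\beta$.

*Proof of Theorem 1.* Apply (2) and Lemma 2(c) to $Y=O\setminus(G\cup W)$, and Lemma 2(b) to $W'=S\cup(O\cap W)$. This gives
$$f(O\cup S)\le f(O\cap G)+\big(\delta(W)+pf(S)\big)/\beta.$$
By Lemmas 2(a) and 4, the expectation is at most $(1+(p+2+\sqrt K)/\beta)\mathrm{ALG}$. Lemma 2(b) and (3) also give
$$\mathbf Ef(O\cup S\cup G)\le f(O\cup G)+\mathbf Ef(S)/\beta\le K\cdot\mathrm{ALG}.\tag{4}$$
Now apply Lemma 3 with $X=O$, $Z=G$, $\zeta=0$ and $q/(1-q)=1/\sqrt K$. ∎

### 4.2 Local Search under a Cardinality Constraint

Let $\mathcal I=\{S:|S|\le k\}$ with $k\ge1$. The proof above pays $\delta(W)/\beta$ for the optimal elements that were rejected. We do better by keeping $W$ small and searching inside it.

Put $\eta=\frac\beta n\max_uf_\emptyset(u)$. We assume $\eta>0$, since otherwise the empty set is optimal.

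**Algorithm 2.** Peel$(H)$

1. Set $T\leftarrow\emptyset$.
2. While $|T|<k$ and some $u\in H\setminus T$ has $f_T(u)>\eta$:
   - add $u$ to $T$;
   - while some $v\in T$ has $f_{T-v}(v)<0$, delete $v$ from $T$.
3. Record $T$ and set $H\leftarrow H\setminus T$. Go to Step 1 unless two passes have ended with $|T|<k$.
4. Return the best among the recorded sets and all singletons of $V$.

There are at most $|H|/k+2$ passes. Each insertion gains more than $\eta$, deletions only increase the value, and $f(T)-f(\emptyset)\le n^2\eta/\beta^2$ by (1). So a pass makes at most $n^2/\beta^2$ insertions.

**Theorem 2.** *Put $r=\lceil\beta^{-1/3}\rceil$ and $q=\beta^{2/3}/2$. Obtain $(S,W)$ from SampleGreedy$(V\setminus G,q,0)$, cut off after $rk$ iterations. Under the cardinality constraint, the best of $G$, $S$ and Peel$(G\cup W)$ has ratio $16\beta^{-4/3}$.*

Call a set $T$ *solid* if $f_{T-u}(u)\ge0$ for all $u\in T$. By (1), subsets of a solid set are solid, and $f$ is monotone on them. The set $O$ and all recorded sets are solid.

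**Lemma 5.** *Let $X$ be solid and $Y\subseteq X$. There are weights $w\ge0$ on $Y$ such that $f(X)=f(X\setminus Y)+w(Y)$, and $\beta w(T\cap Y)\le f(T)$ for every solid $T$.*

*Proof.* Add the elements of $Y$ to $X\setminus Y$ in a fixed order, and let $w(u)\ge0$ be the marginal of $u$. If we build $T\cap Y$ from $\emptyset$ in the same order, each $u$ has marginal at least $\beta w(u)$. Hence $\beta w(T\cap Y)\le f(T\cap Y)\le f(T)$. ∎

**Lemma 6.** *If the output of Peel$(H)$ has value $z$, then $f(X)\le(|H|/k+6)z/\beta$ for every $X\subseteq H$.*

*Proof.* We may take $X$ to maximize $f$ over the subsets of $H$, so $X$ is solid. Let $X'$ be the part of $X$ outside all recorded sets. By Lemma 5,
$$f(X)\le f(X')+(|H|/k+2)z/\beta.$$

Let $T$ and $T'$ be the two recorded sets of size below $k$, with $T$ the earlier one. Then $f_T(u)\le\eta$ on $X'\cup T'$, and $f_{T'}(u)\le\eta$ on $X'$. Since $n\eta/\beta\le z$, we get $f(X'\cup T')\le2z$. Add the elements of $T'$ to $X'$ in some order, and let $\Delta$ be the sum of the negative parts of their marginals. Then $f(X')\le2z+\Delta$.

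Next start from $T$, add $X'$, and then add $T'$ in the same order. Every marginal is at most $\eta/\beta$. By (1), the marginals that were negative before now sum to at most $-\beta\Delta$. Hence $0\le2z-\beta\Delta$, and so $f(X')\le4z/\beta$. ∎

*Proof of Theorem 2.* The cutoff does not affect the proofs of (2), (4), Lemma 2(a,b) or Lemma 3. Put $O'=O\cap(G\cup W)$ and $Y=O\setminus O'$.

If the loop ends by itself, then $m(Y)\le f(S)$ by Lemma 2(c). Otherwise some $v\in W$ has $\delta(v)\le\delta(W)/(rk)$. When $v$ was chosen, every element of $Y$ could feasibly be added, so $m(Y)\le k\delta(v)\le\delta(W)/r$. In both cases
$$f(O\cup S)\le f(O')+\big(2f(S)+\delta(W)/r\big)/\beta.$$
Since $|G\cup W|\le(r+1)k$, Lemma 6 gives $\mathbf Ef(O')\le(r+7)\mathrm{ALG}/\beta$. We apply Lemma 3 with $Z=G$, and (4) with $K\le3/\beta$, to get
$$f(O)\le\Big(9+r+\frac1{qr}+\frac{6q}\beta\Big)\frac{\mathrm{ALG}}\beta\le\big(10+6\beta^{-1/3}\big)\frac{\mathrm{ALG}}\beta\le16\beta^{-4/3}\mathrm{ALG}.\qquad∎$$

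The three costs $r$, $1/(qr)$ and $q/\beta$ have product $1/\beta$. Balancing them produces the exponent $4/3$.

### 4.3 The Core Algorithm

In a general independence system a small set need not be feasible. We therefore measure the examined set by its price, shrink it over several rounds, and replace local search by the following procedure. Fix an order of $V$ by non-increasing price.

**Algorithm 3.** Prune$(H,t)$

1. Let $R$ contain each element of $H$ independently with probability $t$.
2. Start with $B=\emptyset$. Scan $R$ in order, adding $u$ to $B$ whenever $B+u\in\mathcal I$.
3. Return $T=\{u\in B:f_{R-u}(u)>0\}$.

The output is independent, and it is solid by (1). The next lemma rests on three cases for an optimal element. If it often survives the procedure, it is cheap to discard. If its marginal on $R$ is often non-positive, a few samples placed in $Z$ cancel its contribution. The remaining elements have small total price.

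**Lemma 7.** *Let $H\subseteq V\setminus G$, $X\subseteq O\cap(G\cup H)$, $t\in(0,1)$, and let $L\ge1$ be an integer. There are a set $X^*$ with $X\cap G\subseteq X^*\subseteq X$ and a random set $Z$ with $\Pr[u\in Z]\le Lt$ for $u\in H$, such that*

*(a) $f(X)\le f(X^*)+\dfrac4{\beta t}\mathbf Ef(T)$, where $T$ is the output of Prune$(H,t)$;*

*(b) for every fixed set $S$,*
$$\mathbf Ef(X^*\cup S\cup Z)\le f(G)+\frac{\pi(S)+(L+4p)t\,\pi(H)+2^{-L}pf(G)}\beta.$$

*Proof.* For $u\in H$, let $B^{<u}$ consist of the elements of $B$ that precede $u$. Say that $u$ is *blocked* if $B^{<u}+u\notin\mathcal I$, and *killed* if $f_{R-u}(u)\le0$. Both events depend only on $R-u$. So if $s_u$ is the probability that neither occurs, then $\Pr[u\in T]=ts_u$.

Put $Y=\{u\in X\cap H:s_u\ge1/4\}$ and $X^*=X\setminus Y$. The weights of Lemma 5 satisfy $\mathbf Ef(T)\ge\beta t\,w(Y)/4$, which proves (a).

Let $Y'$ consist of the elements of $X^*\cap H$ that are blocked with probability at least $1/4$. In every outcome, the blocked elements of $X\cap H$ have total price at most $p\pi(B)$. This is Lemma 1 with prices as weights: if $u$ is blocked and $B_{i-1}+u\in\mathcal I$, then $b_i$ precedes $u$. Taking expectations gives $\pi(Y')\le4pt\,\pi(H)$. Every other element of $X^*\cap H$ is killed with probability at least $1/2$.

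Let $Z=G\cup R_1\cup\dots\cup R_L$, where the $R_i$ are independent copies of $R$. By (3), $\mathbf Ef(Z)\le f(G)+Lt\,\pi(H)/\beta$. Now add the elements of $(X^*\cup S)\setminus Z$. Each $u$ has marginal at most $\pi(u)/\beta$, and at most $0$ if some $R_i$ kills it. An element of $(X^*\cap H)\setminus Y'$ escapes all $L$ copies with probability at most $2^{-L}$. Since $\pi(X^*)\le pf(G)$, part (b) follows. ∎

**Algorithm 4.** The core algorithm

1. Let $L$ be the least positive integer with $2^L/L\ge(p\beta)^{-1/3}$. Set $\lambda=2^L$ and $t=L/(4p\lambda)$.
2. Compute $G$, $\pi$ and $D$, and set $H_0=V\setminus G$.
3. For $j=0,\dots,L$, with $q_j=2^jt/\lambda$:
   - $T_j\leftarrow$ Prune$(H_j,t)$;
   - $(S_j,H_{j+1})\leftarrow$ SampleGreedy$(H_j,q_j,\lambda\pi)$.
4. Return the best of $G$, $D$ and all $S_j,T_j$.

**Theorem 3.** *Algorithm 4 has ratio*
$$\frac{40p\lambda}\beta=O\Big(\frac p\beta+\frac{p^{2/3}}{\beta^{4/3}}\log\Big(2+\frac1{p\beta}\Big)\Big).$$

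*Proof.* We follow a decreasing sequence of sets $X_j\subseteq O\cap(G\cup H_j)$, all containing $O\cap G$. Put $X_0=X_0^*=O$ and $Z_0=G$. For $j\ge1$, condition on the earlier rounds and apply Lemma 7 to $H_j$ and $X_j$. This gives $X_j^*$ and $Z_j$, and we draw $Z_j$ independently of round $j$. For every $j$ define
$$X_{j+1}=X_j^*\cap(G\cup H_{j+1}),\qquad Y_j=X_j^*\setminus X_{j+1},\qquad K_j=\mathbf Ef(X_j^*\cup S_j\cup Z_j).$$

We first bound $K_j$. Lemma 2(a) gives $\mathbf E\,\pi(S_j)\le\mathrm{ALG}/\lambda$, and $\mathbf E\,\pi(H_j)\le2\mathrm{ALG}/(\lambda q_j)$ for $j\ge1$. Since $q_j\le t$, Lemma 7(b) yields
$$q_jK_j\le\Big(t+\frac{(1+2L+9p)t}{\lambda\beta}\Big)\mathrm{ALG}\le\Big(t+\frac{12pLt}{\lambda\beta}\Big)\mathrm{ALG}.$$
The same bound holds for $j=0$, because $q_0=t/\lambda$ and $K_0\le(1+2p/\beta)\mathrm{ALG}$ by (3). The choice of $L$ gives $L^3\le p\beta\lambda^3$, so
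$$\frac{12pLt}{\lambda\beta}=\frac{3L^2}{\lambda^2\beta}\le\frac{3p\lambda}L.$$
Hence $q_jK_j\le(4p\lambda/L)\mathrm{ALG}$.

We have $q_j\le1/8$ and $Lt\le9/32$, so $(1-q_j)(1-Lt)\ge1/2$. Lemma 3, applied conditionally on the earlier rounds, now gives
$$\mathbf Ef(X_j^*)\le\mathbf Ef(X_j^*\cup S_j)+\frac{8p\lambda}L\cdot\frac{\mathrm{ALG}}\beta.\tag{5}$$
Since $Y_j\subseteq H_j\setminus H_{j+1}$ is independent, (2) and Lemma 2(c) give
$$f(X_j^*\cup S_j)\le f(X_{j+1}\cup S_j)+\big(pf(S_j)+\lambda\pi(Y_j)\big)/\beta.\tag{6}$$
For $j<L$, Lemmas 2(b) and 7(a) give
$$\mathbf Ef(X_{j+1}\cup S_j)\le\mathbf Ef(X_{j+1}^*)+(1+4/t)\,\mathrm{ALG}/\beta.\tag{7}$$
In the last round $q_L=t$. Lemma 2(a,b) with $W'=S_L\cup(X_{L+1}\setminus G)$, together with Lemma 4, gives
$$\mathbf Ef(X_{L+1}\cup S_L)\le f(O\cap G)+\frac{\mathrm{ALG}}{t\beta}\le\Big(2+\frac1t\Big)\frac{\mathrm{ALG}}\beta.\tag{8}$$

The sets $Y_j$ are disjoint subsets of $O$, so $\sum_j\pi(Y_j)\le pf(G)$. Chaining (5)–(8), and using $L+1\le\min\{2L,\lambda\}$, we obtain
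$$f(O)\le\Big(16p\lambda+(L+1)(p+1)+p\lambda+\frac{4L+1}t+2\Big)\frac{\mathrm{ALG}}\beta\le\frac{40p\lambda}\beta\,\mathrm{ALG}.$$

Finally put $z=(p\beta)^{-1/3}$. Either $\lambda=2$ or $2^{L-1}<z(L-1)$. Hence $\lambda=O(1+z\log(2+z))$. ∎

## 5 Lower Bounds

Both constructions use the same constraint. Let $p$ and $\ell$ be positive integers, let $k=p\ell$, and let $O$ be a uniformly random $k$-subset of $V$. Put
$$\mathcal I_O=\{S:|S|\le\ell\}\cup\{S:S\subseteq O\}.$$
A set of size at most $\ell$ is its own unique base, and all bases of a larger set have sizes in $[\ell,k]$. So $\mathcal I_O$ is a $p$-independence system. For $p=1$ it is a cardinality constraint.

For a set $S$ write $a=|S\cap O|$, $b=|S\setminus O|$ and $s=a+b$. For fixed $S$ the variable $a$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial variable [15, Theorem 4], so $\mathbf Ee^{a/5}\le\exp((e^{1/5}-1)\mathbf Ea)$. Since $e^{1/5}-1\le9/40$, Markov's inequality gives
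$$\Pr\big[a>\tfrac98\mathbf Ea+z\big]\le e^{-z/5}.\tag{9}$$

**Lemma 8.** *Let $f(S)$ be a fixed function of $(a,b)$, and let $\mathrm{opt}$ be its maximum over $\mathcal I_O$. Suppose that each fixed set is "typical" with probability at least $1-\xi$ over $O$. Suppose also that every typical set $S$ satisfies $f(S)=g(s)$ for a fixed function $g\ge0$, and is independent exactly when $s\le\ell$. Then every algorithm with at most $\sigma$ queries has, for some $O$,*
$$\mathrm{ALG}\le\max_{s\le\ell}g(s)+(\sigma+1)\xi\cdot\mathrm{opt}.$$

*Proof.* Fix the coins of the algorithm, and answer up to $\sigma$ queries according to $g$ and the constraint $s\le\ell$. The resulting queries and output do not depend on $O$. With probability at least $1-(\sigma+1)\xi$ they are all typical. In that event the real run is the same, and its output has value $g(s)$ with $s\le\ell$. Now average over the coins and $O$. ∎

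### 5.1 Monotone Functions

**Theorem 4.** *Fix an integer $p\ge1$, $\beta\in(0,1]$ and $\rho<p/\beta$. An algorithm with ratio $\rho$ for non-negative monotone $\beta$-diminishing functions over $p$-independence systems needs $e^{\Omega(n)}$ queries for infinitely many $n$.*

*Proof.* Choose a positive integer $r$ with $(1-1/r)p/\beta>\rho$. For a large integer $h$, put $\ell=rh$ and $n=k\lceil2pr/\beta\rceil$. Define
$$F(S)=s+(1/\beta-1)(a-h)^+,\qquad f(S)=\min\{F(S),k/\beta\}.$$
All marginals of $F$ lie in $[1,1/\beta]$, and $f_S(u)=\min\{F_S(u),(k/\beta-F(S))^+\}$. The second entry is non-increasing in $S$, so $f$ is monotone and $\beta$-diminishing.

Call $S$ typical if $s>k/\beta$ or $a\le h$. A typical set has value $\min\{s,k/\beta\}$, and a typical subset of $O$ has size at most $h\le\ell$. If $s\le k/\beta$ then $\mathbf Ea\le h/2$, so (9) allows $\xi=e^{-h/20}$.

Typical feasible sets have value at most $\ell$, whereas $f(O)\ge(k-h)/\beta\ge(1-1/r)p\ell/\beta$. Since $h=\Omega(n)$, Lemma 8 completes the proof. ∎

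### 5.2 Non-monotone Functions

**Theorem 5.** *Fix an integer $p\ge1$ and $\beta>0$ such that $C=\lfloor(9p\beta)^{-1/3}\rfloor\ge16$, and fix $\rho<p^2C^4/60$. An algorithm with ratio $\rho$ for non-negative $\beta$-diminishing functions over $p$-independence systems needs $e^{\Omega(n)}$ queries for infinitely many $n$. For $p=1$ this holds under a cardinality constraint.*

Let $h$ be a large multiple of 4, and put
$$\ell=Ch,\qquad k=p\ell,\qquad n=Ck,\qquad\kappa=pC^2,\qquad\Lambda=9\kappa C\le1/\beta.$$
Define the integer-valued set functions
$$U=\max\{10s,\ s+8(Ca-h)\},\qquad M=\tfrac{11}4n+a-b,\qquad N=3n-2s,$$
and let $Q=\min\{U,M,N\}$. Note that $U\ge0$ and $M,N\ge n\ge16\ell$.

Let $\psi$ be the continuous piecewise linear function with $\psi(0)=0$ whose slope is $C$ on $[0,20h]$, $1$ on $[20h,10\ell]$, and $\kappa$ on $[10\ell,\infty)$. The objective is the non-negative function
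$$f(S)=\psi(Q(S))+\frac{\kappa C^2}h\,(a-k/2)^+\,(h-b)^+.\tag{10}$$

The function $Q$ determines the signs of all marginals. The middle piece of $\psi$ keeps the values of typical feasible sets low. The second term is a tall, narrow peak at $O$. To make room for this peak, the first term is already steep for elements of $O$ when $b<h$, and wherever it decreases.

Call $S$ *typical* if $8(Ca-h)\le9s$. If such a set has $b<h$, then $(8C-9)a\le8h+9b<17h$. Therefore
$$S\text{ typical and }b<h\quad\Longrightarrow\quad a<h.\tag{11}$$

**Lemma 9.** *The sign of $Q_S(u)$ is non-increasing in $S$. It is positive if $u\in O$ and $b<h$, and negative if $u\notin O$ and $a>k/2$.*

*Proof.* Adding $u$ changes the three functions as follows.

| | change in $U$ | change in $M$ | change in $N$ |
|---|---|---|---|
| $u\in O$ | between $10$ and $8C+1$ | $+1$ | $-2$ |
| $u\notin O$ | between $1$ and $10$ | $-1$ | $-2$ |

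If $x<x'$ and $y>y'$, then $\min\{x',y'\}-\min\{x,y\}$ has the sign of $y'-x$. Apply this with $x$ the minimum of the rising functions and $y$ the minimum of the falling ones. Then $Q_S(u)$ has the sign of
$$\max\{N-U,\ N-M\}-2\quad\text{if }u\in O,\qquad\min\{M-U-1,\ N-U-2\}\quad\text{if }u\notin O,$$
evaluated at $S$. By the table, $N-U$, $N-M$ and $M-U$ all decrease as $S$ grows. This proves the first claim.

If $u\in O$ and $b<h$, then $a\le k-1$ and $n/4\ge4k$, so $N-M-2=n/4-3a-b-2>0$. If $u\notin O$ and $a>k/2$, then $U>4n-8h\ge3n\ge N$. ∎

**Lemma 10.** *The function (10) is $\beta$-diminishing.*

*Proof.* Consider the marginal of the second term. For $u\in O$ it lies in $[0,\kappa C^2]$ and vanishes unless $b<h$. For $u\notin O$ it lies in $[-\kappa^2C/2,0]$, because $k/h=pC$, and it vanishes unless $a>k/2$. By Lemma 9, $f_S(u)$ therefore has the same sign as $Q_S(u)$, and this sign is non-increasing in $S$. We bound the non-zero marginals in three cases.

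*Case 1: $f_S(u)<0$.* Since $U$ increases while $Q$ decreases, $Q(S+u)$ is attained by $M$ or $N$. It is thus at least $n>10\ell$. The function $Q$ drops by 1 or 2, so
$$\kappa\le|f_S(u)|\le2\kappa+\kappa^2C/2\le\kappa\Lambda.$$

*Case 2: $f_S(u)>0$, and $u\notin O$ or $b\ge h$.* The second term does not change. The function $Q$ rises by an amount in $[1,9C]$, and the slopes of $\psi$ lie in $[1,\kappa]$. Hence $1\le f_S(u)\le\Lambda$.

*Case 3: $u\in O$ and $b<h$.* We claim that $C\le f_S(u)\le C\Lambda$. The upper bound follows from $\Lambda+\kappa C^2\le C\Lambda$.

For the lower bound, if $Q(S)\ge10\ell$ then the first term rises by at least $\kappa\ge C$. Otherwise $Q(S)=U(S)$ and $U(S+u)\le10\ell+9C\le n$, so $Q(S+u)=U(S+u)$ as well. If $S$ is not typical, then $U$ rises by $8C+1$, which suffices. If $S$ is typical, then (11) gives $U(S)=10s\le20h-20$. As $U$ rises by at least 10, the first term rises by at least $10C$. This proves the claim.

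Now let $A\subseteq B$ and $u\notin B$. The monotonicity of signs gives (1) unless $f_A(u)$ and $f_B(u)$ are both negative or both positive. If both are negative, Case 1 gives $|f_B(u)|\ge|f_A(u)|/\Lambda$.

Suppose that both are positive. If $B$ is in Case 2, then $f_B(u)\le\Lambda\le\Lambda f_A(u)$. If $B$ is in Case 3, then so is $A$, and $f_B(u)\le C\Lambda\le\Lambda f_A(u)$. Since $\Lambda\le1/\beta$, inequality (1) holds in every case. ∎

*Proof of Theorem 5.* Here $\mathbf Ea=s/C$, so $S$ is typical exactly when $a\le\frac98\mathbf Ea+h/C$. By (9) we may take $\xi=e^{-h/(5C)}=e^{-\Omega(n)}$.

Let $S$ be typical, so that $U=10s$. Considering $s\le n/4$ and $s\ge n/4$ separately shows that
$$M\ge\tfrac{11}4n-s\ge\min\{10s,\ 3n-2s\}.$$
By (11) and $h\le k/2$, the second term of (10) vanishes. Hence $f(S)=g(s)$, where $g(s)=\psi(\min\{10s,3n-2s\})$. Also by (11), a typical subset of $O$ has size below $h\le\ell$. So the hypotheses of Lemma 8 hold.

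For $s\le\ell$ we have $g(s)\le\psi(10\ell)\le20Ch+10\ell=30\ell$. On the other hand,
$$f(O)\ge\kappa C^2k/2=p^2C^4\ell/2.$$
The quotient is $p^2C^4/60$, and Lemmas 8 and 10 complete the proof. ∎

**Corollary 1.** *For every integer $p\ge1$ and every $\beta\in(0,1]$, an algorithm with polynomially many queries for non-negative $\beta$-diminishing functions over $p$-independence systems has ratio $\Omega(p/\beta+p^{2/3}\beta^{-4/3})$, with an absolute implied constant. Under a cardinality constraint the best ratio is $\Theta(\beta^{-4/3})$.*

*Proof.* Theorem 4 gives the first term. If $C\ge16$, Theorem 5 gives the second, since $p^2C^4=\Theta(p^{2/3}\beta^{-4/3})$. If $C<16$, the second term is $O(p/\beta)$. For $p=1$ both constructions use a cardinality constraint, and Theorem 2 gives the upper bound. ∎

## 6 Conclusion

The leading term of the guarantee in [20] can be reduced to $p/(1-\check\alpha)$, and no further in terms of these two parameters. Once the curvature condition admits functions that are neither monotone nor submodular, a second term $p^{2/3}(1-\check\alpha)^{-4/3}$ becomes unavoidable. It dominates when $p<1/(1-\check\alpha)$.

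Our bounds match within a constant under a cardinality constraint, and within a factor $O(\log(2+1/(p\beta)))$ in general. We do not know whether this logarithm is necessary, even for one matroid. For $p\ge2$ our hard instances use general $p$-independence systems, so intersections of $p$ matroids may admit a better dependence on $p$.
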